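# The Limits of Constant Regret in Learning-based Admission Control with Bounded Random Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study admission control in an M/M/1 queue with unknown rates, a linear holding cost, and i.i.d. bounded rewards that are seen on arrival. For a deterministic reward, Cohen, Subramanian and Zhang (2024) obtained $O(1)$ regret whenever all optimal thresholds are positive. We determine how far this extends, assuming that the largest reward exceeds the expected holding cost of one service. For every reward law $F$ we give an explicit function $W(t)$, a truncation of $\int dF(r)/|r-\theta|$ summed over the optimal reward cutoffs $\theta$. An algorithm that knows neither the rates nor $F$ has regret $O(1+W(t))$. Conversely, every horizon-free policy, even one that knows $F$ and the arrival rate, has regret at least $cW(t)-O(1)$ at almost every service rate. For discrete rewards with probabilities $p_j$, finite Shannon entropy gives $O(1)$ regret at almost every service rate, wherever the reward values lie. No weaker condition on the probabilities does so. If the entropy is infinite and the values are placed uniformly at random, the optimal regret has order $\sum_j p_j\ln\min\{1/p_j,\sqrt t\}$ at almost every service rate.

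## 1. Introduction

Customers arrive at a single exponential server according to a Poisson process. Each offers a reward, and a dispatcher who sees the offer must admit or reject the customer at once. Every customer in the system costs $C$ per unit of time. With equal rewards this is the model of Naor (1969). With i.i.d. rewards it is the single-server case of the model of Lippman and Stidham (1977). If the parameters are known, it is optimal to admit a customer who finds $k$ others exactly when the reward exceeds a cutoff $\theta_k$.

Cohen, Subramanian and Zhang (2024) studied Naor's model with unknown arrival rate $\lambda$ and service rate $\mu$. They compared a learning dispatcher with a genie-aided one that knows both rates. Their regret after $N$ arrivals is $O(1)$ if all optimal thresholds are positive, and $O(\ln^{1+\epsilon}N)$ otherwise. In their concluding section they ask whether small regret is possible in more general models, including those of Lippman and Stidham (1977) and Johansen and Stidham (1980), which have random rewards.

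Their dichotomy suggests that regret stays bounded whenever the optimal policy keeps the server working, since service times are then observed at no cost. We show that with random rewards the answer depends on the fine structure of the reward law.

**Contributions.** Let $F$ be any reward law with bounded support, let $\bar r$ be the largest point of the support, and suppose $\mu\bar r>C$. Put
$$W(t)=\sum_{k\ge0:\ \theta_k\le\bar r}\ \int\min\Big\{t\,|r-\theta_k|,\ \frac1{|r-\theta_k|}\Big\}\,dF(r).$$
One algorithm, which knows only $C$, has regret $O(1+W(t))$ at time $t$ (Theorem 2.1). Our main result is a matching lower bound. Every policy that does not depend on the horizon has regret at least $cW(t)-O(1)$ for Lebesgue-almost every $\mu$, even if it knows $\lambda$ and $F$ (Theorem 2.2). This bound holds at all times, for each fixed $F$, and with no consistency assumption on the policy.

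Evaluating $W$ gives the following orders for $\mu>C/\bar r$. "Random values" means values drawn once, independently and uniformly from $[0,1]$.

| Reward law | Optimal regret | Service rates |
|---|---|---|
| Finitely many values | $O(1)$ | all |
| Discrete, with finite entropy | $O(1)$ | almost all |
| $p_j\propto 1/(j\ln^2 j)$, random values | $\Theta(\ln\ln t)$ | almost all |
| $p_j\propto 1/(j\ln^{2-\alpha}j)$ with $0<\alpha<1$, random values | $\Theta(\ln^\alpha t)$ | almost all |
| Has a component with positive density on $(0,\bar r)$ | $\Theta(\ln t)$ | almost all |

Finite entropy is exactly the condition on the probabilities under which the second row holds for every bounded choice of values (Theorem 2.3). "Almost all" cannot be improved to "all" in that row. If the atoms of $F$ are dense in $[0,\bar r]$, then no policy attains any prescribed $o(\sqrt t)$ rate at all service rates (Theorem 2.4).

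**Related work.** Cohen et al. (2024) conjectured a logarithmic worst-case lower bound, arising from the need to explore when rejecting everyone is optimal. Adler et al. (2022) studied a similar asymmetry in finite-capacity systems, and Singh et al. (2026) proved such a lower bound for the Erlang-B system. Our lower bound concerns the other regime, in which the optimal policy itself supplies the samples. Weber et al. (2024) treated an $M/M/c/S$ queue with $m$ reward classes and a known service rate, and proved a finite-time regret bound of order $S\log T+\sqrt{mT\log T}$. For one server and a common holding cost, the first row of the table gives a bounded, parameter-dependent regret.

The closest statistical result is that of Goldenshluger and Zeevi (2009) on the one-armed bandit with a covariate. They assume that the covariate has mass $O(\delta^\alpha)$ within distance $\delta$ of the decision boundary. They find bounded, logarithmic and polynomial minimax regret for $\alpha>1$, $\alpha=1$ and $\alpha<1$, respectively. The principle that mass near the boundary governs regret is taken from their work. Their lower bounds are worst-case over a class of laws, and the exponent $\alpha$ does not distinguish the last three rows of our table. In the multisecretary problem, where the law is known and the benchmark is hindsight, the effect of the reward law was studied by Arlotto and Gurvich (2019) and Besbes et al. (2022).

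Several of our tools are classical. Lower bounds valid outside a null set of parameters go back to Le Cam (1953) and Rissanen (1986). Regret is written as a sum of gaps in the optimality equation by Burnetas and Katehakis (1997). The use of two grids shifted by one third is standard in harmonic analysis; see Okikiolu (1992). The entropy condition for convergence of $\sum_j p_j/|x-r_j|$ is an instance of the summation lemma of Stein and Weiss (1969). The new step is to accumulate two-point bounds through a martingale in the digits of the unknown cutoff. This step requires no regularity of $F$.

**Outline of paper.** Section 2 gives the model, the algorithm and the main results. Section 3 collects preliminary results. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats particular reward laws, and Section 7 concludes.

## 2. The learning problem and the main results

### 2.1. The model with known parameters

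Customers arrive at the jump times $T_1<T_2<\cdots$ of a Poisson process $N$ of rate $\lambda$. Their rewards $R_1,R_2,\dots$ are i.i.d. with a law $F$ on $[0,\infty)$. The largest point of the support of $F$ is $\bar r\in(0,\infty)$. A departure occurs at each jump of a Poisson process $P$ of rate $\mu$ at which the system is nonempty. The arrivals, the rewards and $P$ are independent.

Let $Q(t)$ be the number of customers in the system, with $Q(0)=0$, and let $Q_i=Q(T_i-)$. Write $a_i=1$ if customer $i$ is admitted and $a_i=0$ otherwise. The profit up to time $t$ is
$$\Pi(t)=\sum_{i:\,T_i\le t}a_iR_i-C\int_0^tQ(s)\,ds,\qquad C>0.$$

Set $\varphi(x)=\int(r-x)^+dF(r)$. This function is nonincreasing and 1-Lipschitz, and it vanishes exactly on $[\bar r,\infty)$. With $\theta_{-1}=0$, the optimality equations are
$$g=\lambda\varphi(\theta_k)+\mu\theta_{k-1}-Ck,\qquad k\ge0.\tag{2.1}$$
The monotone structure of their solution is classical (Lippman and Stidham, 1977). We prove the version that we need.

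**Proposition 2.1.** *The system (2.1) has a unique solution $(g,(\theta_k))$ with $\varphi(\theta_k)=0$ for all large $k$. For $k\ge0$ it satisfies*
$$\theta_k-\theta_{k-1}\ge\frac C\mu,\qquad \frac{C(k+1)}\mu\le\theta_k\le\frac{\lambda\bar r+C(k+1)}\mu.\tag{2.2}$$
*Moreover, $\theta_0<\bar r$ if and only if $\mu\bar r>C$.*

*Proof.* Fix an integer $M\ge0$ with $C(M+1)\ge\mu\bar r$. For $g\ge0$, set $\theta_k(g)=(g+C(k+1))/\mu$ for $k\ge M$, and
$$\theta_{k-1}(g)=\big(g+Ck-\lambda\varphi(\theta_k(g))\big)/\mu,\qquad k=M,\dots,1.$$
These functions are continuous and increasing, and they solve (2.1) for $k\ge1$. The function $g-\lambda\varphi(\theta_0(g))$ is continuous, strictly increasing, nonpositive at $0$ and unbounded. Its unique zero gives a solution.

For any solution, subtracting consecutive equations gives
$$\mu(\theta_k-\theta_{k-1})=C+\lambda\big(\varphi(\theta_k)-\varphi(\theta_{k+1})\big).$$
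The right side equals $C$ for large $k$, so backward induction gives both lower bounds in (2.2). Hence $\varphi(\theta_k)=0$ for $k\ge M$. Since $g=\lambda\varphi(\theta_0)\in[0,\lambda\bar r]$, the solution is the one constructed above, and the upper bound in (2.2) holds.

If $\theta_0\ge\bar r$, then $g=0$ and $\theta_0=C/\mu$, so $\mu\bar r\le C$. The converse follows from (2.2). ∎

The proof also applies when $\bar r=0$, which may happen for an empirical law. We write $\bar K=\min\{k\ge0:\theta_k\ge\bar r\}$.

### 2.2. The learning system and the genie-aided system

The genie-aided dispatcher admits a customer who finds $k$ others if and only if the reward exceeds $\theta_k$. Its queue length never exceeds $\bar K$. We denote its profit by $\bar\Pi(t)$. Proposition 3.2 below confirms that it maximizes the long-term average profit.

A *policy* is a measurable rule that determines $a_i$ from $T_i$, $R_i$, an independent random seed, and the history of arrivals, rewards and queue lengths before $T_i$. The rule may depend on $C$, $\lambda$ and $F$. It may not depend on $\mu$ or on a time horizon. As in Cohen et al. (2024), its regret is
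$$G(t)=\mathbb E[\bar\Pi(t)]-\mathbb E[\Pi(t)].$$

For $d>0$ let $u_t(d)=\min\{td,1/d\}$, and let $u_t(0)=0$. Define
$$U_t(x)=\int u_t(|r-x|)\,dF(r),\qquad W(t)=\sum_{k\ge0:\ \theta_k\le\bar r}U_t(\theta_k).\tag{2.3}$$
We have $U_t\le\sqrt t$, and $U_{st}\le sU_t$ for $s\ge1$. As $t\to\infty$, $U_t(x)$ increases to
$$U_\infty(x)=\int_{r\ne x}\frac{dF(r)}{|r-x|}.$$

### 2.3. The learning algorithm

Fix $\epsilon>0$ and set $\beta_i=\lceil\ln^{1+\epsilon}(i+1)\rceil$. Let $D_i$ be the number of services completed before $T_i$.

> **Algorithm 1.** When customer $i$ arrives:
>
> 1. *Exploration.* If $D_i<\beta_i$, admit the customer if and only if $Q_i=0$.
> 2. *Exploitation.* Otherwise, let $\hat\lambda=(i-1)/T_{i-1}$, let $1/\hat\mu$ be the mean of the $D_i$ completed service times, and let $\hat F$ be the empirical law of $R_1,\dots,R_{i-1}$. Solve (2.1) for $(\hat\lambda,\hat\mu,\hat F)$ to obtain $(\hat\theta_k)$. Admit the customer if and only if $R_i>\hat\theta_{Q_i}$.

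This is a certainty-equivalent rule with the same order of forced exploration as in Cohen et al. (2024). It uses no knowledge of $\lambda$, $\mu$, $F$ or $\bar r$.

### 2.4. Main results

Throughout, $C$ and $\lambda$ are fixed and arbitrary. "Almost every" refers to Lebesgue measure. Implied constants may depend on all parameters of the model and on $\epsilon$.

**Theorem 2.1.** *For every $F$ and every $\mu>C/\bar r$, Algorithm 1 has regret $G(t)=O(1+W(t))$. For $\mu<C/\bar r$, its regret is $O(\ln^{1+\epsilon}t)$.*

**Theorem 2.2.** *For every $F$ there is a function $c:(C/\bar r,\infty)\to(0,\infty)$ with the following property. For every policy and almost every $\mu>C/\bar r$,*
$$\inf_{t\ge0}\ \big[G(t)-c(\mu)W(t)\big]>-\infty.$$

The exceptional set depends on the policy. It cannot be dispensed with, because a policy that imitates the genie of a fixed rate $\mu_0$ has zero regret at $\mu_0$.

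The two theorems characterize constant regret for $\mu>C/\bar r$, up to null sets. Algorithm 1 has bounded regret wherever $W$ is bounded. No policy has bounded regret on a set of positive measure on which $W$ is unbounded.

For a function $\psi(t)\to\infty$, we say that *the optimal regret has order $\psi$ almost everywhere* if two statements hold for almost every $\mu>C/\bar r$: Algorithm 1 has regret $O(\psi)$, and any given policy has $\liminf_{t\to\infty}G(t)/\psi(t)>0$.

**Corollary 2.1.**

1. *If $F$ has finite support, then Algorithm 1 has bounded regret for every $\mu>C/\bar r$.*
2. *Let $f$ be the density of the absolutely continuous part of $F$. For almost every $\mu>C/\bar r$,*
$$\lim_{t\to\infty}\frac{W(t)}{\ln t}=\sum_{k=0}^{\bar K-1}f(\theta_k).$$
*In particular, if $f>0$ almost everywhere on $(0,\bar r)$, then the optimal regret has order $\ln t$ almost everywhere.*

For example, in Naor's model with reward $R$, give an arbitrarily small positive fraction of the customers a reward that is uniform on $[0,R]$. Every policy then has at least logarithmic regret for almost every $\mu>C/R$.

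For a probability vector $p=(p_j)$ with positive entries and for $t\ge1$, write
$$H(p)=\sum_jp_j\ln\frac1{p_j},\qquad H_t(p)=\sum_jp_j\ln\min\Big\{\frac1{p_j},\sqrt t\Big\}.$$

**Theorem 2.3.** *Let $F=\sum_jp_j\delta_{r_j}$.*

1. *Suppose $H(p)<\infty$. For every choice of values $r_j\ge0$ with $0<\sup_jr_j<\infty$, Algorithm 1 has bounded regret for almost every $\mu>C/\bar r$.*
2. *Suppose $H(p)=\infty$, and draw the $r_j$ independently and uniformly from $[0,1]$. With probability one, for the resulting law $F$ the optimal regret has order $H_t(p)$ almost everywhere. In particular, every policy has $G(t)\to\infty$ for almost every $\mu>C$.*

**Theorem 2.4.** *Suppose that the atoms of $F$ are dense in $[0,\bar r]$, and let $1\le\psi(t)=o(\sqrt t)$. For every policy,*
$$\limsup_{t\to\infty}G(t)/\psi(t)=\infty$$
*for all $\mu$ in a dense $G_\delta$ subset of $(C/\bar r,\infty)$.*

The exponent $1/2$ is sharp, since $W(t)\le(\bar K+1)\sqrt t$. As an example, give probability $2^{-j}$ to the $j$th rational number in $[0,1]$. Algorithm 1 then has bounded regret for almost every $\mu>C$. Yet every policy has regret above $t^{0.49}$ at arbitrarily large times, on a dense $G_\delta$ set of rates.

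## 3. Preliminary results

We first control how the cutoffs depend on the parameters.

**Proposition 3.1.**

1. *Fix $(\lambda,\mu,F)$ and an integer $M\ge1$ with $C(M+1)>2\mu\bar r$. There is a constant $A$ with the following property. If $\hat\lambda/\lambda$ and $\hat\mu/\mu$ lie in $[1/2,2]$ and $\hat F$ is supported in $[0,\bar r]$, then $\theta_k,\hat\theta_k>\bar r$ for $k\ge M$, and*
$$\max_{0\le k<M}|\theta_k-\hat\theta_k|\le A\Big(|\lambda-\hat\lambda|+|\mu-\hat\mu|+\max_{0\le k\le M}|\varphi(\theta_k)-\hat\varphi(\theta_k)|\Big).$$
2. *For fixed $\lambda$, $F$ and $k\ge0$, the map $\mu\mapsto\theta_k$ is a decreasing bijection of $(0,\infty)$. The map and its inverse are Lipschitz on compact intervals.*

*Proof.* The claim for $k\ge M$ follows from (2.2). Put $\Delta_k=\theta_k-\hat\theta_k$. We can write $\hat\varphi(\theta_k)-\hat\varphi(\hat\theta_k)=-s_k\Delta_k$, where $s_k\in[0,1]$ and $s_k=0$ for $k\ge M$. Subtracting the two systems (2.1) gives
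$$y_k:=\hat\mu\Delta_{k-1}-\hat\lambda s_k\Delta_k=g-\hat g-e_k,\tag{3.1}$$
where
$$e_k=\lambda\varphi(\theta_k)-\hat\lambda\hat\varphi(\theta_k)+(\mu-\hat\mu)\theta_{k-1}.$$

Let $w_0=1$ and $w_{k+1}=w_k\hat\lambda s_k/\hat\mu$. Then $w_ky_k=\hat\mu(w_k\Delta_{k-1}-w_{k+1}\Delta_k)$. Since $\Delta_{-1}=0$ and $w_{M+1}=0$, we obtain $\sum_{k=0}^Mw_ky_k=0$. Thus $g-\hat g$ is a weighted average of $e_0,\dots,e_M$, and $|y_k|\le2\max_{j\le M}|e_j|$ for $k\le M$. Part 1 follows by iterating
$$\hat\mu\Delta_{k-1}=y_k+\hat\lambda s_k\Delta_k\tag{3.2}$$
downward from $k=M$, where $s_M=0$.

For part 2, take $\hat\lambda=\lambda$, $\hat F=F$ and $\mu<\hat\mu$ in a compact interval. The same computation, with one sufficiently large $M$ for the whole interval, shows that $\theta_k$ is Lipschitz there. By (3.1) and (2.2),
$$y_{k+1}-y_k=(\hat\mu-\mu)(\theta_k-\theta_{k-1})\ge C(\hat\mu-\mu)/\mu>0.\tag{3.3}$$

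We claim that every $\Delta_k$ is nonnegative. Otherwise, let $j$ be the first index with $\Delta_j<0$. Then $y_j\ge0$, so $y_k>0$ for all $k>j$. Iterating (3.2) downward from an index larger than both $M$ and $j$ gives $\Delta_j>0$, a contradiction.

It follows that $y_{k+1}-y_k\le(\hat\mu+\lambda)\Delta_k$. By (3.3),
$$\Delta_k\ge\frac{C(\hat\mu-\mu)}{\mu(\hat\mu+\lambda)}.$$
Finally, (2.2) shows that the range of the map is $(0,\infty)$. ∎

We will use one consequence repeatedly. A property that holds at almost every $x>0$ holds at all the cutoffs $\theta_k$, for almost every $\mu$. In particular, for almost every $\mu$ no cutoff equals $\bar r$.

Next we express regret through individual decisions. The *loss* on customer $i$ is
$$\ell_i=(R_i-\theta_{Q_i})^+-a_i(R_i-\theta_{Q_i}).$$
It equals $|R_i-\theta_{Q_i}|$ if the decision disagrees with the optimal cutoff for the queue length $Q_i$, and it is zero otherwise. Let $Z(s)=(Q(s)-\bar K-1)^+$, and define the nondecreasing functions
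$$L(t)=\mathbb E\sum_{T_i\le t}\ell_i,\qquad \Lambda(t)=\mathbb E\sum_{T_i\le t}\ell_i\mathbf 1_{\{Q_i\le\bar K\}}+\frac C2\,\mathbb E\int_0^tZ(s)\,ds.$$

**Proposition 3.2.** *There is a constant $c_0$, independent of the policy and locally bounded in $\mu$, such that*
$$\Lambda(t)-c_0\le G(t)\le L(t)+c_0\qquad\text{and}\qquad 0\le\mathbb E[\bar\Pi(t)]-gt\le c_0.$$

*Proof.* Let $h(k)=\sum_{j=0}^{k-1}\theta_j$. The process $h(Q(\cdot))$ rises by $\theta_k$ at an admission in state $k$ and falls by $\theta_{k-1}$ at a departure from state $k$. All the quantities below are integrable, because $Q\le N$ and $\theta_k=O(k+1)$. Compensating the two Poisson processes and using (2.1), we find
$$\mathbb E[\Pi(t)-h(Q(t))]=\mathbb E\int_0^t\big(\lambda\varphi(\theta_{Q(s)})+\mu\theta_{Q(s)-1}-CQ(s)\big)ds-L(t)=gt-L(t).\tag{3.4}$$
The genie has no loss, so $0\le\mathbb E[\bar\Pi(t)]-gt\le h(\bar K)$. Since $h\ge0$, it follows that $G(t)\le L(t)+h(\bar K)$.

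For the lower bound, repeat the computation with $\theta_{\min\{k,\bar K\}}$ in place of $\theta_k$. The integrand in (3.4) becomes $g-CZ(s)$. The losses remain nonnegative and are unchanged when $Q_i\le\bar K$. The new function $h(k)$ is at most $\theta_{\bar K}k$. Therefore
$$G(t)\ge\Lambda(t)+\frac C2\,\mathbb E\int_0^tZ(s)\,ds-\theta_{\bar K}\,\mathbb E[Q(t)].\tag{3.5}$$

Put $v=2\theta_{\bar K}/C$. For $s\le t$ we have $Q(t)\le\bar K+1+Z(s)+N(t)-N(s)$. If $t\ge v$, averaging over $s\in[t-v,t]$ gives
$$\theta_{\bar K}\,\mathbb E[Q(t)]\le\theta_{\bar K}(\bar K+1+\lambda v)+\frac C2\,\mathbb E\int_0^tZ(s)\,ds.$$
This also holds for $t<v$, since then $\mathbb E[Q(t)]\le\lambda v$. Substituting into (3.5) proves the lower bound. Local boundedness of the constants follows from (2.2). ∎

**Remark 3.1.** A genie that treats the ties $R_i=\theta_{Q_i}$ in any other way also has no loss, and its queue length is at most $\bar K+1$. By (3.4), using it as the benchmark changes $G$ by a bounded amount. Our results therefore do not depend on how ties are broken.

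## 4. Regret of the learning algorithm

In this section $\mu\ne C/\bar r$, and $M$ and $A$ are as in part 1 of Proposition 3.1.

### 4.1. Sample estimation

The exploration rule ensures that infinitely many customers are served. By the strong Markov property of $P$, their service times are i.i.d. exponential with rate $\mu$. Let $\hat\mu_m$ be the estimate based on the first $m$ of them. Let $\hat\lambda_j$ and $\hat\varphi_j$ be the estimates based on the first $j$ arrivals. Define $\mathcal E(n,\delta)$ to be the event that
$$|\hat\lambda_j-\lambda|+|\hat\mu_m-\mu|+\max_{0\le k\le M}|\hat\varphi_j(\theta_k)-\varphi(\theta_k)|<\delta/A\qquad\text{for all }j,m\ge n.$$

Choose $\delta_0>0$ with $\delta_0<|\bar r-\theta_0|$ and $\delta_0/A\le\min\{\lambda,\mu\}/2$. There are constants $c_1,c_2>0$ such that
$$\mathbb P[\mathcal E(n,\delta)^c]\le c_1e^{-c_2n\delta^2},\qquad n\ge1,\quad 0<\delta\le\delta_0.\tag{4.1}$$
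Indeed, each estimate is a sample mean of bounded variables or the reciprocal of a sample mean of exponential variables. Sample means form a reverse martingale. By Doob's inequality, the Chernoff bound for sample size $n$ therefore also bounds the probability of a deviation at any sample size at least $n$.

Since $D_i\le i-1$, Proposition 3.1 gives the following for $\delta\le\delta_0$. On $\mathcal E(n,\delta)$, every exploitation step with $D_i\ge n$ uses cutoffs satisfying
$$|\hat\theta_k-\theta_k|<\delta\quad(k<M),\qquad \hat\theta_k>\bar r\quad(k\ge M).\tag{4.2}$$

**Lemma 4.1.** *If $\mu\bar r>C$, there is $q>0$ such that $\sum_i i\,\mathbb P[D_i<qi]<\infty$.*

*Proof.* Let $\zeta_j$ be the indicator of the event that $R_j>\theta_0+\delta_0$ and $P$ jumps in $(T_j,T_{j+1})$. These variables are i.i.d. Their mean, which we call $6q$, is positive because $\theta_0+\delta_0<\bar r$.

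Work on the event $\mathcal E(\beta_{\lceil i/2\rceil},\delta_0)$, and let $\lceil i/2\rceil\le j<i$ with $\zeta_j=1$. If customer $j$ finds the system empty, the customer is admitted, either by the exploration rule or by (4.2). So the system is nonempty just after $T_j$, and a service ends before $T_{j+1}$. Thus $D_i\ge\sum_{j=\lceil i/2\rceil}^{i-1}\zeta_j$.

For $i\ge2$ this sum has at least $i/3$ terms. The Chernoff bound and (4.1) give
$$\mathbb P[D_i<qi]\le e^{-qi/4}+c_1\exp(-c_2\delta_0^2\beta_{\lceil i/2\rceil}).$$
Both terms decay faster than every power of $i$. ∎

### 4.2. Proof of Theorem 2.1

By (2.2) and $Q_i<i$, there is a constant $c_3$ with $\ell_i\le c_3i$ for all $i$.

Suppose first that $\mu\bar r>C$. Consider $i$ large enough that $qi\ge\beta_i$. By Lemma 4.1 and (4.1), the expected losses on the events
$$\{D_i<qi\}\cup\mathcal E(\lceil qi\rceil,\delta_0)^c$$
have a finite sum over $i$. Outside this event, step $i$ is an exploitation step. By (4.2), a positive loss then requires $Q_i=k<M$ and
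$$0<|R_i-\theta_k|\le|\hat\theta_k-\theta_k|<\delta_0.$$

The reward $R_i$ is independent of $D_i$ and of the cutoffs used at step $i$. For $0<d\le\delta_0$, (4.1) and (4.2) give
$$\mathbb P\big[D_i\ge qi,\ |\hat\theta_k-\theta_k|\ge d\big]\le c_1e^{-c_2qid^2}.$$
Conditioning on $R_i$, we obtain
$$\sum_{i\le n}\mathbb E[\ell_i]\le O(1)+c_1\sum_{k<M}\int\sum_{i=1}^n|r-\theta_k|\,e^{-c_2qi|r-\theta_k|^2}dF(r).$$
For $a,d>0$ we have $\sum_{i=1}^nd\,e^{-aid^2}\le\min\{nd,1/(ad)\}$. Also, $U_\infty(\theta_k)<\infty$ whenever $\theta_k>\bar r$. Hence
$$\sum_{i\le n}\mathbb E[\ell_i]=O(1+W(n)).\tag{4.3}$$

Suppose next that $\mu\bar r<C$. Then $\theta_0>\bar r$, so rejections cause no loss. An exploratory admission at step $i$ occurs only when the system is empty, and so only when fewer than $\beta_i$ customers have been admitted. Among the first $n$ arrivals there are thus at most $\beta_n$ such admissions, each with loss at most $\theta_0$. On $\mathcal E(\beta_i,\delta_0)$, an exploitation step $i$ rejects the customer. By (4.1),
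$$\sum_{i\le n}\mathbb E[\ell_i]\le\theta_0\beta_n+\sum_{i\ge1}c_3i\,c_1e^{-c_2\delta_0^2\beta_i}=O(\ln^{1+\epsilon}n).\tag{4.4}$$

Finally, let $t\ge1$ and $n=\lceil e^2\lambda t\rceil$. For $i>n$ we have $\mathbb P[T_i\le t]\le(\lambda t)^i/i!\le e^{-i}$. Therefore $L(t)\le\sum_{i\le n}\mathbb E[\ell_i]+O(1)$. Since $W(n)=O(W(t))$, the theorem follows from (4.3), (4.4) and Proposition 3.2. ∎

## 5. Regret of an arbitrary policy

Fix a queue length $k\ge0$ and a nondegenerate compact interval $X\subset(0,\bar r)$. By Proposition 3.1, we may use $x=\theta_k\in X$ as the parameter in place of $\mu$. We indicate its value by a subscript. The corresponding service rates form a compact interval, on which $\bar K$ is bounded and $k<\bar K$.

Unless stated otherwise, constants in this section depend only on $C,\lambda,F,k$ and $X$.

### 5.1. Two nearby service rates

A policy might try to avoid errors at queue length $k$ by avoiding that state. The first lemma shows that this is expensive. Write $\tau_j(t)=\mathbb E_x\int_0^t\mathbf 1_{\{Q(s)=j\}}ds$.

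**Lemma 5.1.** *There are $\omega,c_4>0$ such that, for every policy, every $x\in X$ and every $t$,*
$$\tau_k(t)\ge\omega t-c_4(1+\Lambda_x(t)).$$

*Proof.* Let $J_j$ be the expected number of admissions in state $j$ up to time $t$. The expected number of departures from state $j+1$ is $\mu\tau_{j+1}$. These two kinds of transition alternate, starting with an admission. Hence
$$J_j-1\le\mu\tau_{j+1}\le J_j\le\lambda\tau_j.$$
In particular, $\tau_j\le(\lambda/\mu)^j\tau_0$. Since $Z\ge1$ in every state above $\bar K+1$,
$$t\le\tau_0\sum_{j=0}^{\bar K+1}(\lambda/\mu)^j+\frac2C\Lambda_x(t).$$
This is a bound of the required form for $\tau_0$.

For $j<k$, the expected loss in state $j$ is at least $\lambda\varphi(\theta_j)\tau_j-\bar rJ_j$ and at most $\Lambda_x(t)$. Therefore
$$\mu\tau_{j+1}\ge\frac{\lambda\varphi(\theta_j)\tau_j-\Lambda_x(t)}{\bar r}-1.$$
Since $\varphi(\theta_j)\ge\varphi(\max X)>0$, induction on $j$ completes the proof. ∎

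For a Borel set $B$ of rewards, let
$$L_x(B,t)=\mathbb E_x\sum_{T_i\le t}\ell_i\mathbf 1_{\{Q_i=k,\ R_i\in B\}}.$$
This quantity is additive in $B$, nondecreasing in $t$, and at most $\Lambda_x(t)$.

**Lemma 5.2.** *There are $\eta,\gamma,t_*>0$ such that the following holds for every policy. Let $t\ge t_*$, and let $x<x'$ be points of $X$ with $x'-x\le\gamma/\sqrt t$. Let $d>0$ and $B\subset[x+d,x'-d]$. If $\Lambda_x(t)\le\eta t$, then*
$$L_x(B,t)+L_{x'}(B,t)\ge\eta\,t\,d\,F(B).$$

*Proof.* We may assume $F(B)>0$. By Lemma 5.1, we can choose $\eta\le\lambda\omega/4$ and $t_*$ so that the hypotheses imply $\tau_k(t)\ge\omega t/2$ under $x$.

Let $\mu$ and $\mu'$ be the service rates for $x$ and $x'$. The history up to time $t$ is a function of the arrivals, the rewards, the seed and $P$. Only the law of $P$ changes with the service rate. The relative entropy between the two laws of the history is therefore at most
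$$t\Big(\mu\ln\frac\mu{\mu'}-\mu+\mu'\Big)\le\frac{t(\mu-\mu')^2}{\mu'}.$$
By Proposition 3.1 and Pinsker's inequality, a small enough $\gamma$ makes their total variation distance at most $\omega/4$.

Let $a(s,r)$ be the decision that the policy would make on a reward $r$ offered at time $s$, given the seed and the history before $s$. Set
$$Y=\int_0^t\mathbf 1_{\{Q(s)=k\}}\,\frac1{F(B)}\int_Ba(s,r)\,dF(r)\,ds\ \in[0,t].$$
Then $|\mathbb E_xY-\mathbb E_{x'}Y|\le\omega t/4$.

Consider the customers who arrive by time $t$, find $k$ others, and have a reward in $B$. By compensation, the expected number of them rejected under $x$ is $\lambda F(B)(\tau_k(t)-\mathbb E_xY)$. The expected number admitted under $x'$ is $\lambda F(B)\mathbb E_{x'}Y$. Each such decision has loss at least $d$. The two losses thus add up to at least $d\lambda F(B)\,\omega t/4$. ∎

### 5.2. Regret accumulated at each scale

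Let $b=32$ and $t_n=\gamma^2b^{2n}$. For a shift $\sigma\in\{0,1/3\}$, the *cells of level* $n\ge0$ are the intervals
$$\sigma+[jb^{-n},(j+1)b^{-n}),\qquad j\in\mathbb Z.$$
Each cell $I$ splits into $b$ children of the next level. Its *core* $I^\circ$ is obtained by removing the two leftmost and the two rightmost children.

Let $I_n^\sigma(x)$ be the cell of level $n$ containing $x$, and put
$$m_n^\sigma(x)=b^nF\big(I_n^\sigma(x)^\circ\big),\qquad V_n^\sigma(x)=\sum_{i=0}^nm_i^\sigma(x).$$

**Lemma 5.3.** *There is a constant $c_5$ such that, for all $x$, all $n\ge0$ and all $t\le t_{n+1}$,*
$$U_t(x)\le12+c_5\big(V_n^0(x)+V_n^{1/3}(x)\big).$$

*Proof.* Since $3$ does not divide $b^i$, the level-$i$ endpoints of one grid are at distance at least $b^{-i}/3$ from those of the other. So, for at least one grid, $x$ is at distance at least $b^{-i}/6$ from all level-$i$ endpoints.

Let $d_i=b^{-i}/12$ and $B_i=[x-d_i,x+d_i]$. Since $1/12>2/32$, the interval $B_i$ lies in the core of the cell of $x$ in that grid. Hence
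$$b^iF(B_i)\le m_i^0(x)+m_i^{1/3}(x).$$
Splitting the integral in (2.3) over $B_0^c$, the sets $B_i\setminus B_{i+1}$ for $i<n$, and $B_n$ gives
$$U_t(x)\le\frac1{d_0}+\sum_{i=0}^{n-1}\frac{F(B_i)}{d_{i+1}}+t_{n+1}d_nF(B_n).$$
The claim follows with $c_5=12b+\gamma^2b^2/12$. ∎

The next proposition is the main step. At every scale, Lemma 5.2 forces a loss on one of the two ends of each cell, and the policy can choose which end. Its choices cannot anticipate the digits of a typical $x$.

**Proposition 5.1.** *Let $\kappa=\eta\gamma^2/(2b)$. For every policy, each shift $\sigma$ and almost every $x\in X$,*
$$\inf_{n\ge0}\Big[\Lambda_x(t_n)-\frac\kappa{4b}V_n^\sigma(x)\Big]>-\infty.$$

*Proof.* We omit $\sigma$ from the notation. Call $x\in X$ *regular at level* $n$ if $\Lambda_x(t_n)\le\eta t_n$.

*Step 1: marking one child of each cell.* Let $I\subset X$ be a cell of level $n$ with $t_n\ge t_*$. Take $x$ in its leftmost child and $x'$ in its rightmost child. Then $x'-x\le b^{-n}=\gamma/\sqrt{t_n}$, and $I^\circ\subset[x+d,x'-d]$ for $d=b^{-n-1}$. If $x$ is regular at level $n$, Lemma 5.2 gives
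$$L_x(I^\circ,t_n)+L_{x'}(I^\circ,t_n)\ge2\kappa\,b^nF(I^\circ).\tag{5.1}$$

Consider the inequality
$$L_y(I^\circ,t_n)\ge\kappa\,b^nF(I^\circ).\tag{5.2}$$
If it holds for every $y$ in the leftmost child that is regular at level $n$, mark that child. Otherwise, (5.1) shows that it holds for every $y$ in the rightmost child, and we mark that child instead. In both cases, (5.2) holds at every point of the marked child that is regular at level $n$.

In all remaining cells, mark the leftmost child. Let $\xi_n(x)$ be the indicator that $x$ lies in the marked child of $I_n(x)$.

*Step 2: adding the losses.* Let $x$ be an interior point of $X$. Choose $n_0$ so that $I_{n_0}(x)\subset X$ and $t_{n_0}\ge t_*$. We claim that
$$\Lambda_x(t_n)\ge\frac\kappa2\sum_{i=n_0}^n\xi_i(x)m_i(x),\qquad n\ge n_0.\tag{5.3}$$

Let $j$ be the last level in $[n_0,n]$ at which $x$ is not regular, and set $j=n_0-1$ if there is none. If $j\ge n_0$, then $m_i\le b^i$ gives
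$$\Lambda_x(t_n)\ge\Lambda_x(t_j)>\eta t_j=2\kappa b^{2j+1}\ge\kappa\sum_{i=n_0}^j\xi_im_i.$$
If $j=n_0-1$, the last sum is empty, and $\Lambda_x(t_n)$ is again at least $\kappa$ times that sum.

Whenever $\xi_i(x)=1$, all later cells containing $x$ lie in an end child of $I_i(x)$, so they miss its core. The cores $I_i(x)^\circ$ with $\xi_i(x)=1$ are therefore pairwise disjoint. By (5.2) and the additivity of $L_x$,
$$\Lambda_x(t_n)\ge\sum_{i=j+1}^n\xi_i\,L_x\big(I_i(x)^\circ,t_i\big)\ge\kappa\sum_{i=j+1}^n\xi_im_i.$$
Averaging the two bounds proves (5.3).

*Step 3: a martingale in the parameter.* Regard a cell of level $0$, with Lebesgue measure, as a probability space. Let $\mathcal G_n$ be generated by its subcells of level $n$. The function $m_n$ is bounded and $\mathcal G_n$-measurable. The function $\xi_n$ is $\mathcal G_{n+1}$-measurable, and its conditional mean given $\mathcal G_n$ is $1/b$. Hence
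$$\mathcal M_n=\sum_{i=0}^nm_i\,(\xi_i-1/b)$$
is a square-integrable martingale with respect to $(\mathcal G_{n+1})$.

By the Lebesgue differentiation theorem for measures,
$$F^*(x):=\sup_{\delta>0}\frac{F([x-\delta,x+\delta])}\delta<\infty\qquad\text{for almost every }x.$$
Since $m_i\le F^*$, the predictable quadratic variation satisfies
$$\langle\mathcal M\rangle_n\le\sum_{i=0}^nm_i^2\le F^*V_n.$$

We now use the strong law for square-integrable martingales (Williams, 1991, §§12.13–12.14). Almost surely, $\mathcal M_n$ converges on $\{\langle\mathcal M\rangle_\infty<\infty\}$, and $\mathcal M_n/\langle\mathcal M\rangle_n\to0$ on the complement. For almost every $x$, therefore, $|\mathcal M_n|\le V_n/(2b)+O(1)$, and so
$$\sum_{i=0}^n\xi_im_i\ge\frac{V_n}{2b}-O(1).$$
Here $O(1)$ may depend on $x$ and on the policy. Together with (5.3), this proves the proposition. ∎

### 5.3. Proof of Theorem 2.2

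Average Proposition 5.1 over the two shifts. For $t_n\le t\le t_{n+1}$, the monotonicity of $\Lambda_x$ and Lemma 5.3 then give
$$\Lambda_x(t)\ge\frac\kappa{8bc_5}\,U_t(x)-O(1)\qquad\text{for almost every }x\in X.$$
The bound extends to $t<t_0$, because $U_t\le\sqrt t$. The coefficient of $U_t(x)$ does not depend on the policy.

Cover $(0,\bar r)$ by the interiors of a fixed countable family of intervals $X$, and apply this bound for every $k$. By Propositions 3.1 and 3.2, for almost every $\mu>C/\bar r$ no cutoff equals $\bar r$, and
$$G(t)\ge c^{(k)}(\mu)\,U_t(\theta_k)-O(1),\qquad 0\le k<\bar K.$$
The constants $c^{(k)}(\mu)>0$ do not depend on the policy. Averaging over $k$ proves the theorem with $c(\mu)=\min_{k<\bar K}c^{(k)}(\mu)/\bar K$. ∎

## 6. Particular reward laws

### 6.1. Proof of Corollary 2.1

If $F$ has finite support, then $U_\infty$ is finite everywhere. Part 1 follows from Theorem 2.1.

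For part 2, let $\nu(\delta)=F([x-\delta,x+\delta])$. For almost every $x$, we have $\nu(\delta)/\delta\to2f(x)$ as $\delta\downarrow0$. Fix such an $x$. The rewards within distance $t^{-1/2}$ of $x$ contribute at most $\sqrt t\,\nu(t^{-1/2})=O(1)$ to $U_t(x)$. Integrating by parts over the remaining rewards gives
$$U_t(x)=\int_{t^{-1/2}}^\infty\frac{\nu(\delta)}{\delta^2}\,d\delta+O(1)=(f(x)+o(1))\ln t.$$
Proposition 3.1 transfers this to the cutoffs. Theorems 2.1 and 2.2 then give the last assertion. ∎

### 6.2. Proof of Theorem 2.3

*Part 1.* The intervals $(r_j-p_j,r_j+p_j)$ have total length $2$. By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many of them. The corresponding atoms contribute a finite amount to $U_\infty(x)$. For the other atoms,
$$\int_0^{\bar r}\sum_j\frac{p_j\,\mathbf 1_{\{|x-r_j|\ge p_j\}}}{|x-r_j|}\,dx\le2\sum_jp_j\ln^+\frac{\bar r}{p_j}<\infty.$$
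Thus $U_\infty<\infty$ almost everywhere on $[0,\bar r]$. Proposition 3.1 and Theorem 2.1 complete the proof.

*Part 2.* There are infinitely many atoms, so $\bar r=1$ almost surely. Fix $x\in(0,1)$, and take expectations over the values $r_j$. Define
$$Y_j(t)=p_j\,u_t(|r_j-x|)\,\mathbf 1_{\{|r_j-x|\ge p_j\}},\qquad Y(t)=\sum_jY_j(t).$$
Almost surely, only finitely many $j$ satisfy $|r_j-x|<p_j$. Hence $U_t(x)-Y(t)$ is almost surely bounded in $t$.

For $t\ge1$, direct integration gives
$$0\le\int_{p_j}^1u_t(s)\,ds-\ln\min\{1/p_j,\sqrt t\}\le\tfrac12.$$
Restricting this integral to $s\le a$, where $a\in\{x,1-x\}$, reduces it by at most $\ln(1/a)$. Therefore
$$\mathbb E[Y(t)]=2H_t(p)+O(1).$$
The $Y_j(t)$ are independent and lie in $[0,1]$, so $\operatorname{Var}Y(t)\le\mathbb E[Y(t)]$.

The function $H_t(p)$ is continuous and nondecreasing, starts from $0$, and tends to infinity. Choose $s_n$ with $H_{s_n}(p)=n^2$. Chebyshev's inequality and the Borel–Cantelli lemma give $Y(s_n)/n^2\to2$ almost surely. Since $Y(t)$ is also nondecreasing,
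$$U_t(x)/H_t(p)\to2\qquad\text{almost surely}.$$

By Fubini's theorem, for almost every sequence $(r_j)$ this limit holds at almost every $x\in(0,1)$. For such a sequence, Proposition 3.1 gives $W(t)\sim2\bar KH_t(p)$ for almost every $\mu>C$. Theorems 2.1 and 2.2 complete the proof. ∎

**Remark 6.1.** Let $p_j\propto1/(j\ln^{2-\alpha}j)$ for $j\ge2$, where $0\le\alpha<1$. Then $\ln(1/p_j)\asymp\ln j$, and
$$H_t(p)\asymp\sum_{2\le j\le t}\frac1{j\ln^{1-\alpha}j}+\ln t\sum_{j>t}\frac1{j\ln^{2-\alpha}j}.$$
This has order $\ln\ln t$ when $\alpha=0$ and order $\ln^\alpha t$ when $\alpha>0$. These are the third and fourth rows of the table in Section 1.

**Remark 6.2.** For one particular choice of values, finite entropy is not necessary. If the closed support of $F$ has Lebesgue measure zero, then $U_\infty$ is finite almost everywhere, whatever the probabilities are. Theorem 2.3 identifies the probabilities for which every bounded choice of values gives constant regret almost everywhere.

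### 6.3. Proof of Theorem 2.4

Fix a policy and set $\tilde G_\mu(t)=gt-\mathbb E_\mu[\Pi(t)]$. By Proposition 3.2, this differs from the regret by at most $c_0$.

For fixed $t$, the function $\tilde G_\mu(t)$ is continuous in $\mu$. Indeed, $g=\lambda\varphi(\theta_0)$ is continuous, and a change of the rate of $P$ gives
$$\mathbb E_\mu[\Pi(t)]=\mathbb E_{\mu=1}\big[\Pi(t)\,\mu^{P(t)}e^{(1-\mu)t}\big].$$
Dominated convergence applies, since $|\Pi(t)|\le(\bar r+Ct)N(t)$. The sets
$$\mathcal Z_n=\{\mu>C/\bar r:\ \tilde G_\mu(t)\le n\psi(t)\text{ for all }t\ge n\}$$
are therefore closed in $(C/\bar r,\infty)$. Their union contains every rate at which $\limsup G(t)/\psi(t)<\infty$. By Baire's theorem, it suffices to show that no $\mathcal Z_n$ contains a nondegenerate compact interval.

Suppose that one does. Let $X\subset(0,\bar r)$ be the image of this interval under $\mu\mapsto\theta_0$. By Proposition 3.2,
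$$\sup_{x\in X}\Lambda_x(t)=o(\sqrt t).\tag{6.1}$$
Choose an atom $r$ of $F$ in the interior of $X$, and put $d=\gamma/(2\sqrt t)$. For large $t$, Lemma 5.2 applies with $k=0$, $x=r-d$, $x'=r+d$ and $B=\{r\}$. It gives
$$\Lambda_x(t)+\Lambda_{x'}(t)\ge\tfrac12\eta\gamma F(\{r\})\sqrt t,$$
which contradicts (6.1). ∎

## 7. Conclusions

For every bounded reward law, we determined the order of the optimal regret at almost every service rate above $C/\bar r$. Up to null sets of rates, constant regret is possible exactly where $\int_{r\ne\theta_k}dF(r)/|r-\theta_k|$ is finite at all the optimal cutoffs. The constant regret of Cohen et al. (2024) thus extends, at almost every such rate, to all bounded discrete rewards of finite entropy. It fails for every probability vector of infinite entropy once the values are placed at random.

We did not treat the critical rate $\mu=C/\bar r$, and our upper and lower bounds have different multiplicative constants. The best constant remains open, as does the extension to unbounded rewards and to the state-dependent service rates of Lippman and Stidham (1977).
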